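\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,upgreek,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp limit of moment correction\\in stochastic gradient Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) is driven by the sum of gradient noise and injected noise.
Existing corrections choose the injected noise so that this sum has the right first and second moments.
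We determine how far such a correction can go.
For additive gradient noise in $\R^D$ with an entire moment generating function, the Gaussian moments can be restored up to degree $(c+o(1))/\epsilon$ at stepsize $\epsilon$, and no further.
The constant $c$ is given explicitly by the complex zeros of that function and the Szeg\H{o} curve.
The same constant governs the stationary distribution.
For every smooth strongly log-concave target, no independent injected noise brings SGLD closer than $\epsilon^{(c+o(1))/(2\epsilon)}$ to the chain with exact gradients.
For Gaussian targets, this is exactly the smallest achievable bias.
\end{abstract}

\section{Introduction}
SGLD \citep{WT11} has two sources of randomness, and the user controls only one of them.
\citet{YS19} observed that the injected noise, which they call the diffusion, need not be Gaussian.
They merged it with the gradient noise into one unified noise, and adapted the diffusion so that the unified noise has two correct moments.
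They ended that discussion by remarking on the difficulty of doing the same for the third and higher moments.

This paper asks how many moments can be corrected and how much bias must remain.
We allow the diffusion to have any distribution, chosen with full knowledge of the target and of the law of the gradient noise.
The limits that we find are therefore not caused by estimation error.
They arise because the moments required of the diffusion eventually cease to be the moments of a probability distribution.

We locate this transition to leading order, in every fixed dimension and with arbitrary dependence between the coordinates of the noise (Table~\ref{tab:comp}).
We know of no earlier result that determines either the number of correctable moments or the optimal stationary bias over all diffusions.

\begin{table}[t]
\caption{Gaussian Moments of the Unified Noise, for Bounded Nonconstant Gradient Noise}\label{tab:comp}
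\begin{center}
\begin{tabular}{lcc}
\toprule
 & \textbf{Attainable degree} & \textbf{Unattainable degree}\\
\midrule
\citet{VZT16}, \citet{YS19} & $2$ & ---\\
Perturbation argument (folklore) & any fixed $N$ & ---\\
\citet{Cramer36} & --- & $\infty$\\
This paper & $(c(\delta)-o(1))/\epsilon$ & $(c(\delta)+o(1))/\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The results are arranged in two sections.
\begin{itemize}
\item Section~\ref{sec:moments}: we show that the largest correctable degree is asymptotic to $c(\delta)/\epsilon$, and give a formula for the constant $c(\delta)$ of the gradient noise $\delta$. Among noises of a given range, the symmetric two-point law is the hardest to correct.
\item Section~\ref{sec:bias}: we prove the lower bound $\epsilon^{(c(\delta)+o(1))/(2\epsilon)}$ on the stationary error of every diffusion, and construct a diffusion that attains it for Gaussian targets.
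\end{itemize}

\section{Moment correction by diffusion}\label{sec:moments}
This section recalls the correction of two moments and then gives the sharp threshold for higher ones.
On $\CC^D$, we write $x\cdot y=\sum_d x^dy^d$ for the bilinear product and $|x|$ for the Euclidean norm.
The vector $\zeta$ is standard Gaussian in $\R^D$.
The target density is $\pi$, and the upright $\uppi$ is the number $3.14\ldots$.

Consider SGLD with gradient noise $\delta_k$ and diffusion $\xi_k$,
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+\epsilon\bigl(\nabla\log\pi(\theta_k)+\delta_k\bigr)+\sqrt{2\epsilon}\,\xi_k
=G(\theta_k)+\sqrt{2\epsilon}\,u_k,
\end{equation}
where
\[
G(\theta)=\theta+\epsilon\nabla\log\pi(\theta),\qquad u_k=\xi_k+t\delta_k,\qquad t=\sqrt{\epsilon/2}.
\]

\begin{assumption}\label{asm:noise}\leavevmode
\begin{enumerate}
\item The $\delta_k$ are copies of a random vector $\delta\in\R^D$ whose law does not depend on $\epsilon$, and $\E[e^{a|\delta|}]<\infty$ for all $a>0$.
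\item The $\xi_k$ are copies of a random vector $\xi\in\R^D$. The initial value and all the $\delta_k$ and $\xi_k$ are independent.
\end{enumerate}
\end{assumption}
The law of $\xi$ is arbitrary and may depend on $\epsilon$, on $\pi$, and on the law of $\delta$.
By the first condition, the moment generating function $M(z)=\E[e^{z\cdot\delta}]$ is entire on $\CC^D$.

\subsection{Review: adaptive diffusion}
For centered gradient noise, the adaptive diffusion of \citet{YS19} has mean zero and second moments $\E[(\xi^d)^2]=1-t^2\E[(\delta^d)^2]$.
Each coordinate of the unified noise $u=\xi+t\delta$ then has mean $0$ and variance $1$.
We extend this requirement to higher degrees and include the mixed moments.

\begin{definition}[Correctable degree]
A diffusion $\xi$ corrects $N$ moments if $u=\xi+t\delta$ satisfies $\E[f(u)]=\E[f(\zeta)]$ for every polynomial $f$ of total degree at most $N$.
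We write $N(\epsilon)$ for the supremum of such $N$ over all diffusions.
\end{definition}

Two facts are classical.
For fixed $N$, the Gaussian moments lie in the interior of the moment cone, so a small perturbation of them is still a moment sequence.
Hence $N(\epsilon)\to\infty$ as $\epsilon\to0$.
On the other hand, if all moments are corrected then $u$ is Gaussian, and so is $\delta$ by the theorem of \citet{Cramer36}.

\subsection{Proposal: Szeg\H{o} threshold}
Define
\begin{equation}\label{eq:Omega}
\Omega=\bigl\{w\in\CC^D:\ |w|\le1,\ \ |w|^2e^{1-\Re(w\cdot w)}\le1\bigr\}.
\end{equation}
For $D=1$, the map $v=w^2$ sends the boundary of $\Omega$ to the curve $|ve^{1-v}|=1$, $|v|\le1$.
This is the curve on which \citet{Szego24} found the limits of the rescaled zeros of the partial sums of the exponential series.
We dilate $\Omega$ until it meets a zero of $M$:
\begin{equation}\label{eq:c}
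c(\delta)=\inf\bigl\{c>0:\ M\text{ has a zero in }\sqrt c\,\Omega\bigr\}\in(0,\infty].
\end{equation}
Solving for the boundary of $\Omega$ along each ray gives
\begin{equation}\label{eq:cW}
c(\delta)=\inf_{M(z)=0}\ |z|^2\exp\left(1+W\left(-\frac{\Re(z\cdot z)}{e|z|^2}\right)\right),
\end{equation}
where $W$ is the principal branch of the Lambert function.

\begin{theorem}\label{thm:moments}
Under Assumption~\ref{asm:noise},
\[
\lim_{\epsilon\to0}\ \epsilon N(\epsilon)=c(\delta).
\]
Moreover, if $0<c<c(\delta)$ and $\epsilon$ is small enough, then a finitely supported diffusion corrects $\lfloor c/\epsilon\rfloor$ moments.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The moments required of $\xi$ define a linear functional on polynomials.
Below the threshold, we show that this functional behaves like integration against the Gaussian density divided by $M(tx)$, and so is positive.
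Above the threshold, a zero of $M$ and a truncated exponential series show that it is negative on the square of some polynomial.

\begin{corollary}\label{cor:c}\leavevmode
\begin{enumerate}
\item If $\delta$ is sub-Gaussian and is not a (possibly degenerate) Gaussian vector, then $c(\delta)<\infty$.
\item If the support of $\delta$ has diameter at most $\ell$, then
\[
c(\delta)\ge\frac{\uppi^2}{W(1/e)\,\ell^2}=\frac{35.44\ldots}{\ell^2}.
\]
Equality holds when $\delta$ is uniform on two points at distance $\ell$.
\item Replacing $\delta$ by the average of $S$ independent copies multiplies $c(\delta)$ by $S^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

\subsection{Example}
Table~\ref{tab:example} evaluates \eqref{eq:cW} for five scalar noises with mean $0$ and variance $1$.
The first is the skewed law used in the experiments of \citet{YS19}.
Low moments say little about the threshold.
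The three-point law has five Gaussian moments and a finite constant, whereas the Poisson law is skewed and has $\epsilon N(\epsilon)\to\infty$.

\begin{table}[t]
\caption{Threshold Constants of Standardized Scalar Noises}\label{tab:example}
\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{Law of $\delta$} & \textbf{Minimizing zero} & $c(\delta)$\\
\midrule
$\sqrt{3/2},\,-\sqrt{2/3}$ with probabilities $0.4,\,0.6$ & $\frac{\sqrt6}{5}(\log\frac32+i\uppi)$ & $8.59$\\
$\pm1$ with equal probabilities & $i\uppi/2$ & $8.86$\\
Uniform on $[-\sqrt3,\sqrt3]$ & $i\uppi/\sqrt3$ & $11.81$\\
$-\sqrt3,\,0,\,\sqrt3$ with probabilities $\frac16,\,\frac23,\,\frac16$ & $(\log(2+\sqrt3)+i\uppi)/\sqrt3$ & $12.96$\\
Centered Poisson & none & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Stationary bias of corrected SGLD}\label{sec:bias}
A diffusion might sample well without matching any moment exactly, or without having moments at all.
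This section shows that such a diffusion cannot pass the limit set by $c(\delta)$.

\subsection{Review: sampling with exact gradient}
We compare SGLD with the reference chain
\begin{equation}\label{eq:ref}
\theta_{k+1}=G(\theta_k)+\sqrt{2\epsilon}\,V^{1/2}\zeta_k,\qquad 0\preceq V\preceq I,
\end{equation}
where the matrix $V$ may depend on $\epsilon$.
The choice $V=I$ is the unadjusted Langevin algorithm.
If $\pi$ is Gaussian with covariance $A^{-1}$, then the choice $V=I-\epsilon A/2$ makes $\pi$ itself stationary.

\begin{assumption}\label{asm:target}
The gradient $\nabla\log\pi$ is Lipschitz.
For small $\epsilon$, the chain \eqref{eq:ref} has a stationary distribution $\pi_\epsilon$ with $\int e^{a|\theta|^2}d\pi_\epsilon\le C$, where $a,C>0$ do not depend on $\epsilon$.
\end{assumption}

This holds for every $\mu$-strongly log-concave target with Lipschitz gradient, by a standard argument.
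For small $\epsilon$, the map $G$ is a contraction with factor $1-\mu\epsilon$, so the chain converges in law.
Start it at the mode $\theta_*$ and put $m_k=\E[e^{\mu|\theta_k-\theta_*|^2/4}]$.
A Gaussian integral and Jensen's inequality give $m_{k+1}\le(1-\mu\epsilon)^{-D/2}m_k^{1-\mu\epsilon}$.
Thus $m_k\le2^D$ when $\mu\epsilon\le1/2$, and the bound passes to the limit.

\subsection{Proposal: lower bound and optimal diffusion}
Let $d(p,p')$ be the supremum of $|\int f\,dp-\int f\,dp'|$ over $1$-Lipschitz functions with $|f|\le1$.
It is at most the Wasserstein distance $d_{\mathrm W_1}$ and at most twice the total variation distance $d_{\mathrm{TV}}$.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{asm:noise} and \ref{asm:target}, and let $c>c(\delta)$.
There is $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, every diffusion, and every initial law, the laws $p_0,p_1$ of $\theta_0,\theta_1$ in \eqref{eq:sgld} satisfy
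\[
\max\{d(p_0,\pi_\epsilon),\,d(p_1,\pi_\epsilon)\}\ge\epsilon^{c/(2\epsilon)}.
\]
In particular, every stationary distribution $p$ of \eqref{eq:sgld} has $d(p,\pi_\epsilon)\ge\epsilon^{c/(2\epsilon)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bound applies to any two consecutive iterates.
It therefore also covers independent diffusions whose laws follow a deterministic schedule.
The next theorem shows that its exponent cannot be improved.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm:noise}.
Let $\pi$ be Gaussian, let $V\to I$ as $\epsilon\to0$, and let $0<c<c(\delta)$.
For small $\epsilon$ there is a diffusion for which the stationary distribution $p$ of \eqref{eq:sgld} satisfies
\[
d_{\mathrm{TV}}(p,\pi_\epsilon)+d_{\mathrm W_1}(p,\pi_\epsilon)\le\epsilon^{c/(2\epsilon)}.
\]
The law of this diffusion is a finite mixture of Gaussians.
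\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Taking $V=I-\epsilon A/2$ in both theorems gives the optimal bias with respect to the target itself.

\begin{corollary}\label{cor:bias}
Suppose Assumption~\ref{asm:noise} and $c(\delta)<\infty$.
For every Gaussian target, the infimum over all diffusions of the distance between the stationary distribution of SGLD and $\pi$ is
\[
\exp\left(-\bigl(c(\delta)+o(1)\bigr)\frac{\log(1/\epsilon)}{2\epsilon}\right)
\]
in each of $d$, $d_{\mathrm{TV}}$, and $d_{\mathrm W_1}$.
\end{corollary}

\subsection{Example}
Consider the posterior of a Gaussian mean under a Gaussian prior, with a minibatch of $S$ data points drawn with replacement at each step.
The gradient noise is a fixed linear image of the difference between the minibatch mean and the data mean.
It is bounded and independent of $\theta$, so Corollary~\ref{cor:bias} applies unless all data points coincide.
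If a single data point produces the noise $\pm\sigma$ with equal probabilities, then the optimal bias is
\[
\epsilon^{(b+o(1))/\epsilon},\qquad b=\frac{\uppi^2}{8W(1/e)}\,\frac{S^2}{\sigma^2}\approx4.43\,\frac{S^2}{\sigma^2}.
\]
The exponent grows like $S^2$, although the variance of the noise decreases only like $1/S$.

\subsection{Related work}
Shrinking the injected noise to compensate for gradient noise appears in \citet{AKW12}, and was analyzed by \citet{VZT16} and \citet{DNR23}.
\citet{YWLK26} combine a covariance correction with the Leimkuhler--Matthews integrator and prove a bias of order $\epsilon^2$.
\citet{PW26} show on Gaussian targets that the tails of the gradient noise affect the bias of ordinary SGLD.
These works allow noise whose law is unknown or depends on the state, and the corrections among them address the second moment.
Our constructions need a known additive noise law, while our lower bounds hold even with that advantage.
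Methods that use rejection steps, or a diffusion that depends on the state or on the observed gradient, are outside Assumption~\ref{asm:noise}.

Quantitative forms of Cram\'er's theorem go back to Sapogov; see \citet{BCG15} for their history.
They concern the distance of a sum from the Gaussian law, rather than the number of its Gaussian moments.
In the constructive direction, \citet{LBP24} transform uniform, Erlang, and Laplace location models into Gaussian ones, with a total variation error that is exponentially small in the target variance.
In our scaling such an error is $e^{-a/\epsilon}$ for some $a>0$.
The extra logarithm in Corollary~\ref{cor:bias} has a precedent in \citet{PW20}.
They showed that moment matching gains such a factor when a compactly supported law approximates the Gaussian Laplace transform on a disk.

The classical tools in our proofs are Mehler's formula, Leray's integral formula for convex domains, and the minimum modulus theorem.
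Lemma~\ref{lem:rep} is a standard step in the theory of analytic functionals, and we include its short proof.

\section{Conclusion}
The adaptive diffusion of \citet{YS19} extends from two moments to $(c(\delta)+o(1))/\epsilon$ moments, and no further.
The same constant gives a lower bound on the stationary error for all smooth strongly log-concave targets, and the exact exponent of the optimal bias for Gaussian targets.
All the results are asymptotic in $\epsilon$ for a fixed dimension and noise law.
We have not determined whether the lower bound is attained for any non-Gaussian target.

\appendix

\section{Proof of Theorem~\ref{thm:moments}}\label{app:moments}
In all appendices, $\epsilon$ is sufficiently small.
The positive constants $C$ and $a$ may change from line to line, and never depend on $\epsilon$, on $\xi$, or on the initial law.

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, where $N$ need not be an integer.
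Put $Tf(x)=\E[f(x+t\delta)]$.
Since $T-\mathrm{id}$ lowers the degree, $T$ is a bijection of each $\mathcal P_N$.
Define the linear functional $L$ by
\[
L(Tf)=\E[f(\zeta)].
\]
If $u$ has $N$ finite moments, then so does $\xi$, and $\E[f(u)]=\E[Tf(\xi)]$ on $\mathcal P_N$.
Hence
\begin{equation}\label{eq:equiv}
\xi\text{ corrects }N\text{ moments}\iff\E[f(\xi)]=L(f)\text{ for all }f\in\mathcal P_N.
\end{equation}
Comparing coefficients of $s$ in $Te^{s\cdot x}=M(ts)e^{s\cdot x}$ gives
\begin{equation}\label{eq:Lgen}
L(f)=f(\nabla_s)\left.\frac{e^{s\cdot s/2}}{M(ts)}\right|_{s=0}.
\end{equation}

We use the two norms $\|f\|^2=\E|f(\zeta)|^2$ and $\|f\|_*^2=\E|f(\zeta/\sqrt2)|^2$.
Let $h_k$ be the normalized Hermite polynomials, defined by $\sum_k s^kh_k(x)/\sqrt{k!}=e^{s\cdot x-s\cdot s/2}$.
Here $k$ is a multi-index, and $|k|$ denotes the sum of its entries.
The $h_k(x)$ are orthonormal for $\|\cdot\|$, and the $h_k(\sqrt2x)$ are orthonormal for $\|\cdot\|_*$.
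In one variable,
\[
h_j'=\sqrt j\,h_{j-1},\qquad h_{2j+1}(0)=0,\qquad
(-1)^jh_{2j}(0)=2^{-j}\binom{2j}{j}^{1/2}\in\bigl[(2j+1)^{-1/2},1\bigr].
\]
Mehler's formula states that, for $x,y\in\CC^D$ and complex $|\rho|<1$,
\begin{equation}\label{eq:mehler}
\sum_k\rho^{|k|}h_k(x)h_k(y)=(1-\rho^2)^{-D/2}\exp\left(\frac{2\rho\,x\cdot y-\rho^2(x\cdot x+y\cdot y)}{2(1-\rho^2)}\right).
\end{equation}

We begin with the shape of $\Omega$.

\begin{lemma}\label{lem:convex}
The set $\Omega$ is a compact convex neighborhood of $0$, and $\Omega\cap\R^D$ is the closed unit ball.
Every $w\in\Omega$ has $|\Im w|^2\le W(1/e)$.
Along each ray from $0$, the function $|w|^2e^{1-\Re(w\cdot w)}$ is strictly increasing while $|w|\le1$.
\end{lemma}
\begin{proof}
Along a ray the function is $re^{1-\sigma r}$, with $r=|w|^2$ and a fixed $\sigma\in[-1,1]$.
It is strictly increasing on $[0,1]$.
Its value at $r=1$ is at least $1$, with equality on real rays.

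Membership in $\Omega$ depends only on $(\alpha,\beta)=(|\Re w|,|\Im w|)$.
The boundary is the curve
\[
\alpha^2=\frac{E+\gamma}2,\qquad\beta^2=\frac{E-\gamma}2,\qquad E=e^{\gamma-1},\qquad -W(1/e)\le\gamma\le1.
\]
As $\gamma$ increases, $\alpha$ increases from $0$ to $1$ and $\beta^2$ decreases from $W(1/e)$ to $0$.
We have
\[
\left(\frac{d\beta}{d\alpha}\right)^2=\left(\frac{1-E}{1+E}\right)^2\frac{E+\gamma}{E-\gamma},\qquad
\frac{d}{d\gamma}\log\left(\frac{d\beta}{d\alpha}\right)^2=\frac{2E(1-\gamma)}{E^2-\gamma^2}-\frac{4E}{1-E^2}.
\]
The last expression is nonnegative exactly when $(3-\gamma)E^2\le1-\gamma+2\gamma^2$.
With $\tau=1-\gamma\ge0$, this reads
\[
(2+\tau)e^{-2\tau}\le2-3\tau+2\tau^2.
\]
The right side is the second Taylor polynomial of the left side, whose third derivative $-(4+8\tau)e^{-2\tau}$ is negative.
So the inequality holds, and $\beta$ is a decreasing concave function of $\alpha$.
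Therefore $\Omega=\{|\Re w|\le1,\ |\Im w|\le\beta(|\Re w|)\}$ is convex.
\end{proof}

\begin{lemma}\label{lem:point}
For $f\in\mathcal P_N$, $0<\rho<1$, and $z\in\CC^D$,
\begin{equation}\label{eq:point}
|f(z)|\le(1-\rho^2)^{-D/4}\,\|f\|_*\,\rho^{-N/2}\exp\left(\frac{\rho|\Re z|^2}{1+\rho}+\frac{\rho|\Im z|^2}{1-\rho}\right).
\end{equation}
If $N\ge2$, then the factor $(1-\rho^2)^{-D/4}$ can be replaced by $2N^{D/4}$.
In particular, $|f(x)|\le2N^{D/4}\|f\|_*e^{|x|^2/2}$ for real $x$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $|f(z)|^2\le\|f\|_*^2\rho^{-N}\sum_k\rho^{|k|}|h_k(\sqrt2z)|^2$.
Apply \eqref{eq:mehler} at $(\sqrt2z,\sqrt2\bar z)$ to obtain \eqref{eq:point}.
Now use \eqref{eq:point} with $(1-1/N)\rho$ in place of $\rho$.
The exponential does not increase, the first factor is at most $N^{D/4}$, and $(1-1/N)^{-N/2}\le2$.
The last claim follows as $\rho\to1$.
\end{proof}

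Let $H(\eta)=\max_{w\in\Omega}\Re(\eta\cdot w)$ be the support function of $\Omega$.
It controls the growth of Gaussian averages of polynomials.

\begin{lemma}\label{lem:growth}
For $N\ge2$, $f\in\mathcal P_N$, and $\eta\in\CC^D$,
\[
|\E[f(\zeta+\eta)]|\le2N^{D/4}\|f\|_*\exp\bigl(\sqrt{2N}\,H(\eta)\bigr).
\]
\end{lemma}
\begin{proof}
The generating function gives $\E[h_k(\sqrt2(\zeta+\eta))]=i^{|k|}h_k(-i\sqrt2\eta)$.
Thus $\E[f(\zeta+\eta)]=\tilde f(-i\eta)$ for some $\tilde f\in\mathcal P_N$ with $\|\tilde f\|_*=\|f\|_*$.
By continuity we may assume $\Re\eta\ne0$.
In elliptic coordinates,
\[
|\Re\eta|=\sqrt{N/2}\,(r^{-1}-r)\cos\varphi,\qquad|\Im\eta|=\sqrt{N/2}\,(r^{-1}+r)\sin\varphi
\]
for some $0<r<1$ and $0\le\varphi<\uppi/2$.
Lemma~\ref{lem:point} with $\rho=r^2$ gives
\begin{equation}\label{eq:g1}
|\E[f(\zeta+\eta)]|\le2N^{D/4}\|f\|_*\exp\left(\frac N2\bigl(-\log r^2+1-r^2\cos2\varphi\bigr)\right).
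\end{equation}
Choose $r_0\le1$ so that $(r_0\cos\varphi,r_0\sin\varphi)$ lies on the boundary curve of Lemma~\ref{lem:convex}.
With $\gamma=r_0^2\cos2\varphi$, this means $\log r_0^2=\gamma-1$.
Take a corresponding $w\in\Omega$ with $\Re w$ in the direction of $\Re\eta$ and $\Im w$ in the direction of $-\Im\eta$.
Then
\begin{equation}\label{eq:g2}
\sqrt{2N}\,H(\eta)\ge\sqrt{2N}\,\Re(\eta\cdot w)=N\,\frac{r_0}r\,(1-r^2\cos2\varphi).
\end{equation}
Put $\tau=r/r_0\in(0,1/r_0]$.
The exponent in \eqref{eq:g1} minus the right side of \eqref{eq:g2} equals $N/2$ times
\[
-2\log\tau+2-\frac2\tau-\gamma(1-\tau)^2.
\]
This function vanishes at $\tau=1$ and has derivative $2(1-\tau)(\tau^{-2}+\gamma)$.
On $(0,1/r_0]$ we have $\tau^{-2}\ge r_0^2\ge|\gamma|$.
Hence the function is nonpositive there.
\end{proof}

\begin{lemma}\label{lem:rep}
Let $g$ be holomorphic near $K=\sqrt c\,\Omega$.
There are $\kappa>0$ and a complex measure $\nu$ on $\CC^D$ such that
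\[
\int e^{\sqrt cH(\eta)+\kappa|\eta|}\,d|\nu|(\eta)<\infty,\qquad g(z)=\int e^{\eta\cdot z}\,d\nu(\eta)\quad(z\in K).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convex}, there is a bounded convex domain $U\supset K$ with smooth boundary such that $g$ is holomorphic near $\overline U$.
Let $v(y)$ be the complex conjugate of the outer unit normal at $y\in\partial U$.
Leray's formula for convex domains \citep[Chapter~IV, \S3]{Range86} states that
\[
g(z)=\int_{\partial U}\frac{g(y)\,d\omega(y)}{\bigl(v(y)\cdot(y-z)\bigr)^D}\qquad(z\in U),
\]
where $\omega$ is a finite complex measure that depends only on $U$.
Let $2\kappa$ be the distance from $K$ to $\partial U$.
By convexity, $\Re(v(y)\cdot y)\ge\sqrt cH(v(y))+2\kappa$.
For $\Re b>0$ we have $(D-1)!\,b^{-D}=\int_0^\infty\tau^{D-1}e^{-\tau b}d\tau$.
Both claims therefore hold when $\nu$ is the image of
\[
\frac{\tau^{D-1}}{(D-1)!}\,e^{-\tau v(y)\cdot y}g(y)\,d\tau\,d\omega(y)
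\]
under the map $(\tau,y)\mapsto\tau v(y)$.
\end{proof}

We can now show that $L$ is positive below the threshold.

\begin{lemma}\label{lem:pos}
Let $0<c<c(\delta)$.
For small $\epsilon$, we have $L(f)>0$ for every nonzero $f\in\mathcal P_{c/\epsilon}$ that is nonnegative on $\R^D$.
\end{lemma}
\begin{proof}
Fix $c<c_1<c(\delta)$, and put $N=c_1/\epsilon$ and $K=\sqrt{c_1}\,\Omega$.
Then $t\sqrt{2N}=\sqrt{c_1}$.
Normalize $f$ so that $\E[f(\zeta)]=1$.
All estimates below are uniform in $f$.
By Lemma~\ref{lem:point},
\[
\|f\|_*^2=2^{D/2}\,\E\bigl[f(\zeta)^2e^{-|\zeta|^2/2}\bigr]\le2^{D/2}\sup_{x\in\R^D} f(x)e^{-|x|^2/2}\le CN^{D/4}\|f\|_*,
\]
so $\|f\|_*\le CN^{D/4}$.

The function $g=1/M$ is holomorphic near $K$.
Take $\nu$ and $\kappa$ from Lemma~\ref{lem:rep}; they do not depend on $\epsilon$.
For $s$ near $0$ we have $\int\E[e^{s\cdot(\zeta+t\eta)}]\,d\nu=e^{s\cdot s/2}g(ts)$.
By \eqref{eq:Lgen},
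\[
L(f)=\int\E[f(\zeta+t\eta)]\,d\nu(\eta).
\]
Let $R=\epsilon^{-1/4}$.
By Lemma~\ref{lem:growth}, the region $|\eta|>R$ contributes at most
\[
CN^{D/2}\int_{|\eta|>R}e^{\sqrt{c_1}H(\eta)}\,d|\nu|\le CN^{D/2}e^{-\kappa R}=o(1).
\]
On the remaining region we use $\E[f(\zeta+t\eta)]=\E[f(\zeta)e^{t\eta\cdot\zeta-t^2\eta\cdot\eta/2}]$, which extends from real to complex $\eta$ by analyticity.
This gives
\begin{equation}\label{eq:main}
L(f)=\E[f(\zeta)g_\epsilon(t\zeta)]+o(1),\qquad g_\epsilon(z)=\int_{|\eta|\le R}e^{\eta\cdot z-t^2\eta\cdot\eta/2}\,d\nu(\eta).
\end{equation}
Since $R\to\infty$ and $tR\to0$, we have $g_\epsilon\to g$ uniformly on $K$.
The set $K\cap\R^D$ is the ball of radius $\sqrt{c_1}$, on which $g$ has a positive minimum $g_0$.
Hence
\begin{equation}\label{eq:bulk}
\Re g_\epsilon(tx)\ge g_0/2\qquad\text{for real $x$ with }|x|^2\le2N.
\end{equation}

It remains to treat $|x|^2>2N$.
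There $|g_\epsilon(tx)|\le Ce^{|x|}$ and $\deg f\le c|x|^2/(2c_1)$.
Because $c<c_1$, we can fix $\rho<1$ so close to $1$ that
\[
\frac{c}{4c_1}\log\frac1\rho<\frac{1-\rho}{2(1+\rho)}.
\]
Then \eqref{eq:point} gives $f(x)e^{-|x|^2/2}\le CN^{D/4}e^{-a|x|^2}$ in this region.
Its contributions to $\E[f(\zeta)]$ and to $\E[f(\zeta)g_\epsilon(t\zeta)]$ are therefore both $o(1)$.
Now \eqref{eq:main} and \eqref{eq:bulk} give $L(f)\ge g_0/2-o(1)$.
\end{proof}

Above the threshold, $L$ is negative on a square.
The quantitative form of this statement is needed for Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:neg}
Let $c>c(\delta)$, $n=\lceil c/(2\epsilon)\rceil$, and $m=n+D$.
For small $\epsilon$, there is a real polynomial $q\in\mathcal P_m$ with $\|q\|=1$ and $L(q^2)<-1$.
\end{lemma}
\begin{proof}
Let $\mathbf h$ be the column vector $(h_k)_{|k|\le m}$, of length $J\le(m+1)^D$, and put $\Lambda=L(\mathbf h\mathbf h^\top)$.
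Suppose that the claim fails at a given small $\epsilon$, so that $\Lambda+I\succeq0$.
We show that the norm of $L$ on $\mathcal P_{2n}$ is then at most polynomial in $m$, whereas a zero of $M$ makes it exponentially large.

\emph{Step 1: the entries of $\Lambda$.}
For $y\in\R^D$ and $f\in\mathcal P_m$, we have $\|y\cdot\nabla f\|\le\sqrt m\,|y|\,\|f\|$.
Translation by $y$ is $e^{y\cdot\nabla}$.
Hence $\mathbf h(x+y)=S_y\mathbf h(x)$ for a matrix $S_y$ such that $S_y$ and $S_y^{-1}$ have operator norm at most $e^{\sqrt m|y|}$.
Since $t\sqrt m$ is bounded, Assumption~\ref{asm:noise} gives
\[
C^{-1}I\preceq B\preceq CI,\qquad B=\E[S_{t\delta}^\top S_{t\delta}].
\]
Now $T(\mathbf h^\top\mathbf h)=\mathbf h^\top B\mathbf h$, so $\Tr(\Lambda B)=\E|\mathbf h(\zeta)|^2=J$.
It follows that $\Tr(\Lambda+I)\le C\Tr((\Lambda+I)B)\le CJ$.
Therefore
\begin{equation}\label{eq:entries}
|L(h_kh_l)|\le CJ\qquad(|k|,|l|\le m).
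\end{equation}

\emph{Step 2: the norm of $L$.}
In one variable, use \eqref{eq:mehler} at $(x,x)$ with parameter $\rho$, and at $(\sqrt2x,0)$ with parameter $i\sqrt\rho$.
The two exponentials coincide, so
\[
\sum_j\rho^j|h_{2j}(0)|\,h_{2j}(\sqrt2x)=\sqrt{1-\rho}\,\sum_j\rho^jh_j(x)^2.
\]
Write $\sqrt{1-\rho}=\sum_jb_j\rho^j$, where $\sum_j|b_j|=2$.
Comparing coefficients and then differentiating in $x$ gives
\[
h_{2j}(\sqrt2x)=\sum_{l=0}^{j}\frac{b_{j-l}}{|h_{2j}(0)|}\,h_l(x)^2,\qquad
h_{2j-1}(\sqrt2x)=\sum_{l=1}^{j}\frac{b_{j-l}\sqrt{l/j}}{|h_{2j}(0)|}\,h_l(x)h_{l-1}(x).
\]
Multiply these identities over the coordinates.
For $|k|\le2n$, this expresses $h_k(\sqrt2x)$ as a combination of the products in \eqref{eq:entries}, with coefficients of total modulus at most $Cm^{D/2}$.
Hence
\begin{equation}\label{eq:polybound}
|L(f)|\le m^C\|f\|_*\qquad\text{for all complex }f\in\mathcal P_{2n}.
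\end{equation}

\emph{Step 3: a truncated exponential.}
There is a zero $z$ of $M$ in $\sqrt{c'}\,\Omega$ for some $c'<c$.
Put $w=z/\sqrt{2n\epsilon}$ and $s=z/t=2\sqrt n\,w$.
Then $w\to z/\sqrt c$ as $\epsilon\to0$.
By Lemma~\ref{lem:convex}, there is a constant $\lambda<1$ such that
\begin{equation}\label{eq:inside}
a\le|w|\le1,\qquad|w|^2e^{1-\Re(w\cdot w)}\le\lambda.
\end{equation}
Define polynomials $e_k\in\mathcal P_k$ and numbers $M_j$ by
\[
\exp\left(\tau s\cdot x-\frac{\tau^2s\cdot s}4\right)=\sum_{k\ge0}\tau^ke_k(x),\qquad M(\tau z)=\sum_{j\ge0}M_j\tau^j.
\]
For $\|\cdot\|_*$, the inner product of the exponentials with parameters $\tau$ and $\tau'$ is $\exp(\tau\overline{\tau'}|s|^2/2)$.
So the $e_k$ are orthogonal, and $\|e_k\|_*^2=(2n|w|^2)^k/k!$.

Let $P=\sum_{k\le2n}e_k$.
The operator $T$ multiplies the generating function by $M(\tau z)$, so
\[
TP=\sum_{k\le2n}\Bigl(\sum_{j\le2n-k}M_j\Bigr)e_k.
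\]
Since $\sum_jM_j=M(z)=0$ and $M$ is entire,
\[
\Bigl|\sum_{j\le l}M_j\Bigr|=\Bigl|\sum_{j>l}M_j\Bigr|\le|w|^l\sum_j|M_j|\,|w|^{-j}\le C|w|^l.
\]
Consequently
\begin{equation}\label{eq:TP}
\|TP\|_*^2\le C|w|^{4n}\sum_k\frac{(2n)^k}{k!}=C(e|w|^2)^{2n}.
\end{equation}

On the other hand, the generating function has mean $\exp(\tau^2n\,w\cdot w)$ at $x=\zeta$.
Thus
\[
L(TP)=\E[P(\zeta)]=\sum_{j\le n}\frac{(n\,w\cdot w)^j}{j!}.
\]
This partial sum differs from $e^{n\,w\cdot w}$ by at most $\sum_{j>n}(n|w|^2)^j/j!\le(e|w|^2)^n$.
By \eqref{eq:inside},
\[
|L(TP)|\ge(\lambda^{-n}-1)(e|w|^2)^n.
\]
Together with \eqref{eq:polybound} and \eqref{eq:TP}, this gives $\lambda^{-n}-1\le Cm^C$, which is false for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $c>c(\delta)$.
By Lemma~\ref{lem:neg} and \eqref{eq:equiv}, no diffusion corrects $2m$ moments.
Hence $\limsup\epsilon N(\epsilon)\le c$.

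Let $0<c<c(\delta)$.
In the dual of the real space $\mathcal P_{c/\epsilon}$, consider the convex cone generated by the evaluations at points of $\R^D$.
By the bipolar theorem, its closure consists of the functionals that are nonnegative on all nonnegative polynomials.
The nonnegative polynomials of norm one form a compact set, so Lemma~\ref{lem:pos} puts $L$ in the interior of this closure.
A convex set in finite dimension contains the interior of its closure.
Thus $L$ is a finite positive combination of evaluations, and the weights sum to $L(1)=1$.
By \eqref{eq:equiv}, this is the law of a diffusion that corrects $\lfloor c/\epsilon\rfloor$ moments.
\end{proof}

\section{Proof of Corollary~\ref{cor:c}}\label{app:c}
\begin{proof}
For the first claim, some real projection $v\cdot\delta$ is not Gaussian.
The entire function $\tau\mapsto M(\tau v)$ has order at most $2$.
If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most $2$, and $v\cdot\delta$ would be Gaussian.

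For the second claim, let $|\Im z|<\uppi/\ell$.
The arguments of $e^{z\cdot\delta}$ then lie in an interval of length less than $\uppi$, so $M(z)\ne0$.
By Lemma~\ref{lem:convex}, a zero in $\sqrt c\,\Omega$ therefore requires $cW(1/e)\ge\uppi^2/\ell^2$.
The uniform law on two points at distance $\ell$ has a purely imaginary zero of norm $\uppi/\ell$.
Equality follows from \eqref{eq:cW}, because $e^{1+W(1/e)}=1/W(1/e)$.

For the third claim, the moment generating function of the average is $M(z/S)^S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Fix $c(\delta)<c_1<c$, and take $m$ and $q$ from Lemma~\ref{lem:neg} with $c_1$ in place of $c$.
Thus $m\sim c_1/(2\epsilon)$.
Let $b$ be the maximum of the two distances in the theorem, and put
\[
F(y)=\frac{e^{-y\cdot y/2}}{M(ity)}.
\]
By \eqref{eq:Lgen}, $L(f)=f(-i\nabla)F(0)$.
We show that a small $b$ makes $F$ close to a characteristic function on a grid, and that $q$ forbids this.
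All $o(\cdot)$ terms are uniform in $\xi$ and $p_0$.

\emph{Step 1: one step of the chain.}
Define
\[
\Phi(y)=\int\exp\left(\frac{iy\cdot G(\theta)}{\sqrt{2\epsilon}}\right)d\pi_\epsilon(\theta),
\]
and define $\Phi_0$ in the same way with $p_0$ in place of $\pi_\epsilon$.
At the frequency $y/\sqrt{2\epsilon}$, the characteristic functions of $p_1$ and $\pi_\epsilon$ are $\Phi_0(y)\E[e^{iy\cdot u}]$ and $\Phi(y)e^{-y\cdot Vy/2}$.
For real $|y|\le1$, the functions $e^{iy\cdot\theta/\sqrt{2\epsilon}}$ and $e^{iy\cdot G(\theta)/\sqrt{2\epsilon}}$ are bounded and $C\epsilon^{-1/2}$-Lipschitz.
Hence
\[
|\Phi(y)|\,\bigl|\E[e^{iy\cdot u}]-e^{-y\cdot Vy/2}\bigr|\le Cb/\sqrt\epsilon.
\]
Let $\chi$ be the characteristic function of $\xi+(I-V)^{1/2}\zeta$, with $\zeta$ independent of $\xi$.
Multiply the last bound by $e^{-y\cdot(I-V)y/2}/|M(ity)|$, which is at most $2$.
This gives
\begin{equation}\label{eq:chi}
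|\Phi(y)|\,|\chi(y)-F(y)|\le Cb/\sqrt\epsilon\qquad(y\in\R^D,\ |y|\le1).
\end{equation}

\emph{Step 2: a grid on which $\Phi$ is not too small.}
We use the minimum modulus theorem \citep[Chapter~I, Theorem~11]{Levin64}.
It states that if $\phi$ is holomorphic on $|\tau|\le2e$, $\phi(0)=1$, and $0<\eta\le1$, then
\[
\log|\phi(\tau)|\ge-\left(2+\log\frac{3e}{2\eta}\right)\log\max_{|\tau'|=2e}|\phi(\tau')|
\]
for all $|\tau|\le1$ outside a family of disks whose radii sum to at most $4\eta$.

Let $r=1/\log m$ and $\Gamma=\{jr/(4m):j=0,\dots,4m\}^D$.
For each $y\in\Gamma-\Gamma$, Assumption~\ref{asm:target} and the bound $|G(\theta)|\le C(1+|\theta|)$ show that $\phi(\tau)=\Phi(\tau y)$ is entire.
They also give $|\phi|\le e^{Cmr^2}$ on $|\tau|\le2e$.
There are $(8m+1)^D$ such points $y$.
Apply the theorem to each of them with $\eta=(8m+1)^{-D}/32$.
The excluded disks together cover a length of at most $1/4$ on the real line.
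So there is $\tau\in[1/2,1]$ such that the grid $Y=\tau\Gamma$ satisfies
\[
|\Phi|\ge e^{-Cmr^2\log m}\ge e^{-m}\qquad\text{on }Y-Y.
\]
The set $Y-Y$ lies in the unit ball, so \eqref{eq:chi} gives
\begin{equation}\label{eq:grid}
|\chi-F|\le m^{o(m)}\,b\qquad\text{on }Y-Y.
\end{equation}

\emph{Step 3: a finite difference form of $q$.}
Let $\ell_y$, $y\in Y$, be the Lagrange basis of the grid, with degree $4m$ in each variable.
Put
\[
a_y=q(-i\nabla)\ell_y(0)=\sum_{|k|\le m}(-i)^{|k|}\,\partial^kq(0)\,[x^k]\ell_y,
\]
where $[x^k]$ extracts a coefficient.
In one variable the nodes lie in $[0,1]$ and have spacing at least $r/(8m)$.
So the coefficients of the $j$-th Lagrange polynomial have total modulus at most
\[
\frac{2^{4m}(8m/r)^{4m}}{j!\,(4m-j)!}\le\left(\frac{8e}r\right)^{4m}=m^{o(m)}.
\]
Since $|h_l(0)|\le1$ for all $l$, we also have $|\partial^kq(0)|\le\sqrt J\,\|\partial^kq\|\le\sqrt J\,m^{m/2}$, where $J=\dim\mathcal P_m$.
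Therefore
\begin{equation}\label{eq:weights}
\Bigl(\sum_{y\in Y}|a_y|\Bigr)^2\le m^{m+o(m)}.
\end{equation}
Interpolation on $Y$ is exact for $f\in\mathcal P_{4m}$.
As $q$ is real, this gives $\sum_ya_yf(y)=q(-i\nabla)f(0)$ and $\sum_y\overline{a_y}f(y)=q(i\nabla)f(0)$.
Applying these identities in $y$ and in $y'$ yields
\begin{equation}\label{eq:stencil}
\sum_{y,y'\in Y}a_y\overline{a_{y'}}\,f(y-y')=q(-i\nabla)^2f(0)\qquad(f\in\mathcal P_{4m}).
\end{equation}

\emph{Step 4: positive definiteness.}
Let $f$ be the Taylor polynomial of $F$ at $0$ of degree $4m$.
Then the right side of \eqref{eq:stencil} is $L(q^2)<-1$.
Choose $a$ so that $|M|\ge1/2$ on the complex ball of radius $a$.
For $|y|\le1$, the function $\tau\mapsto F(\tau y)$ is holomorphic and bounded by $e^{Cm}$ on $|\tau|\le a/t$.
Cauchy's estimate gives
\begin{equation}\label{eq:taylor}
|F(y)-f(y)|\le e^{Cm}(t/a)^{4m}=m^{-2m+o(m)}\qquad(|y|\le1).
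\end{equation}
The characteristic function $\chi$ is positive definite.
Combining \eqref{eq:grid}--\eqref{eq:taylor}, we obtain
\[
0\le\sum_{y,y'\in Y}a_y\overline{a_{y'}}\,\chi(y-y')\le-1+m^{m+o(m)}\bigl(b+m^{-2m}\bigr).
\]
Hence $b\ge m^{-m-o(m)}=\epsilon^{(c_1+o(1))/(2\epsilon)}$.
This is at least $\epsilon^{c/(2\epsilon)}$ for small $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
After a translation, $\pi=\mathcal N(0,A^{-1})$.
Choose $c_1>c$ and $0<\kappa<1$ with $c_1<(1-\kappa)c(\delta)$, and put $n=\lfloor c_1/(2\epsilon)\rfloor$.
Apply Theorem~\ref{thm:moments} at the stepsize $\epsilon/(1-\kappa)$.
It gives a finitely supported $\xi'$ such that $u'=\xi'+t\delta/\sqrt{1-\kappa}$ has the standard Gaussian moments up to degree $2n$.
For small $\epsilon$, the matrix $V'=V-(1-\kappa)I$ satisfies $V'\succeq\kappa I/2$.
With an independent $\zeta$, take
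\[
\xi=\sqrt{1-\kappa}\,\xi'+V'^{1/2}\zeta,\qquad\text{so that}\qquad u=\sqrt{1-\kappa}\,u'+V'^{1/2}\zeta.
\]

The matrix $I-\epsilon A$ has norm at most $1-a\epsilon$.
The stationary distribution $p$ is therefore the law of
\begin{equation}\label{eq:series}
\sqrt{2\epsilon(1-\kappa)}\,\sum_{k\ge0}(I-\epsilon A)^ku'_k+\sqrt{2\epsilon}\,\sum_{k\ge0}(I-\epsilon A)^kV'^{1/2}\zeta_k.
\end{equation}
Replacing each $u_k'$ by a standard Gaussian vector gives $\pi_\epsilon$.
The second term of \eqref{eq:series} is Gaussian with covariance at least $\kappa A^{-1}/2$.

By Taylor's formula and the matched moments,
\[
\bigl|\E[e^{iy\cdot u'}]-e^{-|y|^2/2}\bigr|\le\frac{2\,\E[(y\cdot\zeta)^{2n}]}{(2n)!}=\frac{2|y|^{2n}}{2^nn!}.
\]
Replace the $u_k'$ one at a time.
At the frequency $\omega$, the $k$-th replacement involves $|y|\le\sqrt{2\epsilon}\,(1-a\epsilon)^k|\omega|$.
Summing over $k$ shows that the characteristic functions satisfy
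\[
|\hat p(\omega)-\hat\pi_\epsilon(\omega)|\le C\epsilon^{n-1}\frac{|\omega|^{2n}}{n!}\,e^{-2a|\omega|^2}\le C\epsilon^{n-1}a^{-n}e^{-a|\omega|^2}.
\]
Since $n$ has order $1/\epsilon$, Fourier inversion gives $\sup_\theta|p(\theta)-\pi_\epsilon(\theta)|\le(C\epsilon)^n$ for the densities.

The series \eqref{eq:series} converges in $L^{2n}$, so $p$ and $\pi_\epsilon$ have the same moments up to degree $2n$.
Under both laws, the mean of $|\theta|^{2n}$ is thus at most $(Cn)^n$.
Splitting the following integral at $|\theta|=n$ gives
\[
\int(1+|\theta|)\,|p(\theta)-\pi_\epsilon(\theta)|\,d\theta\le Cn^{D+1}(C\epsilon)^n+4n^{1-2n}(Cn)^n\le(C\epsilon)^n.
\]
The left side bounds $d_{\mathrm{TV}}+d_{\mathrm W_1}$.
The right side equals $\epsilon^{(c_1+o(1))/(2\epsilon)}$, which is at most $\epsilon^{c/(2\epsilon)}$ for small $\epsilon$.
\end{proof}

\end{document}
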